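\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\hG}{\hat G}
\newcommand{\hS}{\hat S}
\newcommand{\hB}{\hat B}
\newcommand{\ja}{{\mathcal J^1}}
\newcommand{\jb}{{\mathcal J^0}}
\newcommand{\jaa}{{\mathcal J^{11}}}
\newcommand{\jab}{{\mathcal J^{10}}}
\newcommand{\jba}{{\mathcal J^{01}}}
\newcommand{\jbb}{{\mathcal J^{00}}}
\newcommand{\ttheta}{\tilde\theta}
\newcommand{\htheta}{\hat\theta}
\newcommand{\btheta}{\bar\theta}
\newcommand{\sfp}{{\sf p}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
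\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\ot}{^{\otimes2}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Exact rates of variable selection for penalized least squares approximation, with applications to stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki and Yoshida bounded the selection error of the least squares approximation estimator with an adaptive $L^q$ penalty $(0<q\le1)$ by any power of the estimation rate. We find the exact exponential rate of this error, including the constant, when the initial estimator has Gaussian moderate deviations. The result holds for every global minimizer, for correlated coefficient matrices and for a diverging number of parameters. We apply it to a Cox model, and we show that a non-ergodic volatility model has a different exact rate.
\end{abstract}

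\section{Introduction}
Since Tibshirani (1996 \cite{Tib}) proposed the LASSO, penalization has been a standard way to estimate a parameter and to locate its zero components in one step. For a loss function $\mathcal L_T$, the LASSO minimizes
\[
\mathcal L_T(\theta)+\lambda\sum_{j=1}^{\sfp}|\theta_j|.
\]
The Bridge (\cite{FF}, \cite{KF}) uses $|\theta_j|^q$ in place of $|\theta_j|$, and the adaptive LASSO (Zou 2006 \cite{Zou}) weights each term by means of an initial estimator $\ttheta$. Both can attain the oracle properties of Fan and Li (2001 \cite{FL}), namely consistent selection together with asymptotic normality of the active part. To treat many models at once, Wang and Leng (2007 \cite{WL}) replaced the loss by a quadratic form centered at $\ttheta$. This is the least squares approximation (LSA).

Suzuki and Yoshida (2018 \cite{SY}) combined these ideas. Their penalized LSA estimator $\htheta$ minimizes
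\[
(\theta-\ttheta)'\hG(\theta-\ttheta)+\alpha_T\sum_{j=1}^{\sfp}|\ttheta_j|^{-\gamma}|\theta_j|^q,\qquad 0<q\le1.
\]
Let $r_T$ be the convergence rate of $\ttheta$, and let $\jb$ be the set of zero components of the true value $\theta^*$. For fixed $\sfp$ and suitable $\alpha_T=O(r_T)$, Theorem 4 of \cite{SY} strengthens selection consistency to
\begin{equation}\label{old}
P[\htheta_\jb\ne0]\le C_Lr_T^{2L}\quad\text{for every }L>0.
\end{equation}

Kinoshita and Yoshida \cite{KY} obtained polynomial bounds of this kind for penalized quasi likelihood estimators. De Gregorio and Iafrate \cite{DI} extended the oracle properties of $\htheta$ to mixed rates and left the case $\sfp\to\infty$ open. De Gregorio et al.\ \cite{DFII} added a ridge term and gave non-asymptotic bounds for the estimation error. In linear regression, upper bounds for the selection error are known in high dimensions (e.g.\ \cite{Zhang}, \cite{ZGB}), and Amann and Schneider \cite{AS} studied consistent selection by the adaptive LASSO under general tuning. The exact results we know of need a special design. P\"otscher and Schneider \cite{PS} computed selection probabilities in the orthogonal case. Ke and Wang \cite{KW} computed Hamming error exponents of several methods, as distances to rejection regions, for Gram matrices made of $2\times2$ blocks.

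In this paper, we determine the true order of the probability in (\ref{old}). Put $\nu=2-q+\gamma$ and $\ell_T=\alpha_T^{1/\nu}/r_T$. If $\gamma\ge0$ and $\ttheta$ has Gaussian moderate deviations, our main result (Theorem \ref{thm:main}) gives
\begin{equation}\label{new}
P[\sgn\htheta\ne\sgn\theta^*]=\exp\{-(\cI_T+o(1))\ell_T^2\}.
\end{equation}
The constant $\cI_T$ is given by a variational formula and stays away from $0$ and $\infty$. We do not need $\alpha_T=O(r_T)$ or an incoherence condition on $\hG$. The dimension may grow as long as $\log\sfp=o(\ell_T^2)$, and this restriction cannot be relaxed. Under the moment assumption of \cite{SY} alone, we also extend (\ref{old}) to the whole range $r_T^\nu\ll\alpha_T\ll1$. Finally, we show that (\ref{old}) can fail for the negative values of $\gamma$ that \cite{SY} admits.

The proof has two parts. First, a single index decides the selection, up to an explicit small error. This index is a weighted and profiled form of the null consistency condition of Zhang and Zhang \cite{ZZ}, who used it as a sufficient condition. Second, a large value of the index is always caused by a bounded number of coordinates. This makes the constant exact in growing dimension.

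As applications, we consider versions of the two models simulated in \cite{SY}. For the Cox model we obtain (\ref{new}). For the volatility model the Fisher information is random, and the exponent is of order $\ell_T$ rather than $\ell_T^2$. We find its constant as well.

Section 2 defines the estimator and the index. Section 3 states the main results, and Section 4 treats the P-O estimator. The proofs are in Section 5. Sections 6 and 7 contain the applications.

\section{Definition of the estimator and the selection index}
The dimension $\sfp$ and the true value $\theta^*\in\bbR^\sfp$ may depend on $T$. We suppose that $\ja=\{j;\theta_j^*\ne0\}$ and $\jb=\{j;\theta_j^*=0\}$ are nonempty, and put $\sfp^0=\#\ja$ and $\theta_{\min}=\min_{j\in\ja}|\theta_j^*|$. The corresponding blocks of a matrix $M$ are $M_\jaa,M_\jab,M_\jba,M_\jbb$. We write $M[x\ot]=x'Mx$, $\|M\|$ for the operator norm, and $|x|,|x|_1,|x|_\infty$ for the Euclidean, sum and maximum norms. We use the conventions $\infty\cdot0=0$ and $0^0=1$.

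Let $0<q\le1$, let $\hG$ be a positive definite symmetric random matrix, and let $\kappa_T^j\in[0,\infty]$ be random weights. The penalized LSA estimator $\htheta$ is any measurable global minimizer over $\bbR^\sfp$ of
\[
Q_T(\theta)=\hG[(\theta-\ttheta)\ot]+\sum_{j=1}^{\sfp}\kappa_T^j|\theta_j|^q.
\]
The error event is $\cE_T=\{\sgn\htheta\ne\sgn\theta^*\}$, where $\sgn0=0$. Let
\[
\hB=(\hG_\jaa)^{-1}\hG_\jab,\qquad \hS=\hG_\jbb-\hG_\jba\hB,\qquad \btheta=\ttheta_\ja+\hB\ttheta_\jb.
\]
Thus $\btheta$ is the unpenalized LSA estimator in the true model. The eigenvalues of the Schur complement $\hS$ lie between the extreme eigenvalues of $\hG$.

\begin{definition}
The selection index is
\[
\rho_T=\sup_{t\in\bbR^\jb\setminus\{0\}}\frac{2t'\hS\ttheta_\jb}{D_T(t)},\qquad
D_T(t)=\hS[t\ot]+\sum_{j\in\jb}\kappa_T^j|t_j|^q.
\]
\end{definition}

Except in Theorem \ref{thm:crit}, we take $\kappa_T^j=\alpha_T|\ttheta_j|^{-\gamma}$ with a deterministic $\alpha_T>0$. Given a positive sequence $r_T\to0$, we put
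\[
\nu=2-q+\gamma,\qquad \tau_T=\alpha_T^{1/\nu},\qquad \ell_T=\tau_T/r_T.
\]
We always assume $\nu>1$, and we assume $\gamma\ge0$ except in Proposition \ref{prop:neg}. For a positive definite symmetric matrix $S$, let
\[
D_S(x;t)=S[t\ot]+\sum_j|x_j|^{-\gamma}|t_j|^q,\qquad
\rho_S(x;t)=\frac{2t'Sx}{D_S(x;t)},\qquad \rho_S(x)=\sup_{t\ne0}\rho_S(x;t).
\]
The substitution $t\mapsto\tau_Tt$ shows that $\rho_T=\rho_{\hS}(\ttheta_\jb/\tau_T)$. Optimizing over the length of $t$ gives
\begin{equation}\label{rho}
\rho_S(x)^{2-q}=c_q\sup_{t\ne0}\frac{|t'Sx|^{2-q}}{S[t\ot]^{1-q}\sum_j|x_j|^{-\gamma}|t_j|^q},\qquad
c_q=\Bigl(\frac2{2-q}\Bigr)^{2-q}(1-q)^{1-q}.
\end{equation}
In particular, $\rho_S$ is positively homogeneous of degree $\nu/(2-q)$, which is at least one when $\gamma\ge0$.

\section{Results for the penalized LSA estimator}
The first result holds for each realization of the data and for arbitrary weights. Let $\mu$ be the smallest eigenvalue of $\hG$, and let
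\[
b_T=\min_{j\in\jb}\kappa_T^j,\qquad
\eta=\Bigl\{\sum_{j\in\ja}\bigl(\kappa_T^j|\btheta_j|^{q-1}\bigr)^2\Bigr\}^{1/2},\qquad
\varepsilon_T=\frac{2\|\hB\|\eta}{(\mu^{1-q}b_T)^{1/(2-q)}}.
\]
We work on the event
\[
A_T=\Bigl\{\sgn\btheta=\sgn\theta^*_\ja,\ \ 2\eta\le\mu\min_{j\in\ja}|\btheta_j|,\ \ b_T>0\Bigr\}.
\]

\begin{theorem}[Selection criterion]\label{thm:crit}
On $A_T$, the following hold.
\begin{enumerate}
\item[(a)] If $\rho_T<1-\varepsilon_T$, then $\sgn\htheta=\sgn\theta^*$ and $|\htheta_\ja-\btheta|\le\eta/\mu$.
\item[(b)] If $\rho_T>1+\varepsilon_T$, then $\htheta_\jb\ne0$.
\end{enumerate}
\end{theorem}

Let $\tilde u=r_T^{-1}(\ttheta-\theta^*)$. The next condition is Assumption 4 of \cite{SY}.

\begin{assumption}\label{ass:mom}
$\sfp$ and $\theta^*$ are fixed, and $\hG$, $\hG^{-1}$, $\tilde u$ are bounded in $L^m$, uniformly in $T$, for every $m\ge1$.
\end{assumption}

\begin{theorem}[Polynomial bound]\label{thm:poly}
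Under Assumption \ref{ass:mom}, for every $L>0$ there is a constant $C_L$ such that $P[\cE_T]\le C_L(\tau_T+\ell_T^{-1})^L$ for all $T$.
\end{theorem}

Theorem 4 of \cite{SY} assumes $\alpha_T=O(r_T)$ and $r_T^{1+\gamma-\epsilon}/\alpha_T=O(1)$ for some $\epsilon\in(q-1,\gamma)$. Then $\tau_T^\nu=O(r_T)$ and $\ell_T^{-\nu}=O(r_T^{1-q+\epsilon})$, so Theorem \ref{thm:poly} contains (\ref{old}) for $\gamma\ge0$. Moments alone cannot give a faster rate. Indeed, Assumption \ref{ass:mom} allows $\ttheta$ to equal a fixed wrong vector with any probability that is $O(r_T^L)$ for all $L$. We therefore turn to conditions on the tails.

Let $G=G_T$ and $\Sigma=\Sigma_T$ be deterministic symmetric $\sfp\times\sfp$ matrices with eigenvalues in a fixed interval $[C_0^{-1},C_0]$. Put $Z=(\ttheta-\theta^*)/\tau_T$. We call random variables $\xi_T$ \emph{negligible} if $\ell_T^{-2}\log P[|\xi_T|>\delta]\to-\infty$ for every $\delta>0$.

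\begin{assumption}\label{ass:dim}
\begin{enumerate}
\item[(i)] $\ell_T\to\infty$, $\log\sfp=o(\ell_T^2)$ and $\sqrt{\sfp^0}\,(\tau_T/\theta_{\min})^{\nu-1}\to0$.
\item[(ii)] $(1+|Z|)\|\hG-G\|$ is negligible.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:md}
For every $a>0$ and all deterministic vectors $v_T$ with $\Sigma[v_T\ot]=1$,
\begin{enumerate}
\item[(i)] $\limsup_{T\to\infty}\ell_T^{-2}\log P[v_T'Z>a]\le-a^2/2$,
\item[(ii)] $\liminf_{T\to\infty}\ell_T^{-2}\log P[v_T'Z>a]\ge-a^2/2$.
\end{enumerate}
\end{assumption}

For fixed $\sfp$ and $\theta^*$, Assumption \ref{ass:dim}(i) only says that $r_T^\nu\ll\alpha_T\ll1$. Assumption \ref{ass:dim}(ii) is automatic if $\hG=G$. Define $B$ and $S$ from $G$ as $\hB$ and $\hS$ were defined from $\hG$. Let $V=\Sigma_\jbb$ and
\[
\cI_T=\inf\Bigl\{\frac12V^{-1}[x\ot];\ x\in\bbR^\jb,\ \rho_S(x)\ge1\Bigr\}.
\]

\begin{theorem}[Exact rate]\label{thm:main}
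The numbers $\cI_T$ are bounded away from $0$ and $\infty$. Under Assumptions \ref{ass:dim} and \ref{ass:md}(i),
\[
P[\cE_T]\le\exp\{-(\cI_T+o(1))\ell_T^2\}.
\]
If Assumption \ref{ass:md}(ii) also holds, then both $P[\cE_T]$ and $P[\htheta_\jb\ne0]$ are equal to $\exp\{-(\cI_T+o(1))\ell_T^2\}$.
\end{theorem}

\begin{proposition}[Explicit constants]\label{prop:const}
In the following, $j$ ranges over $\jb$.
\begin{enumerate}
\item[(a)] If $S$ is diagonal, then $2\cI_T=\min_jV_{jj}^{-1}(c_qS_{jj})^{-2/\nu}$.
\item[(b)] If $q=\gamma=1$, then $2\cI_T=\min_j\{\sqrt{V_{jj}(SVS)_{jj}}+|(SV)_{jj}|\}^{-1}$.
\item[(c)] If $\gamma=0$ and $G=\Sigma^{-1}$, then $2\cI_T=\min_j(c_qS_{jj}^{q/2})^{-2/(2-q)}$.
\end{enumerate}
\end{proposition}

\begin{example}
Let $y_t={\bf x}_t'\theta^*+\epsilon_t$ $(t=1,\dots,T)$ with a deterministic design and independent standard normal errors. Let $\ttheta$ be the least squares estimator, and suppose that $\hG=G=T^{-1}\sum_t{\bf x}_t{\bf x}_t'$ has eigenvalues in $[C_0^{-1},C_0]$. Then $\htheta$ is the usual adaptive LASSO or adaptive Bridge estimator. Assumptions \ref{ass:dim}(ii) and \ref{ass:md} hold with $r_T=T^{-1/2}$ and $\Sigma=G^{-1}$ whenever $\ell_T\to\infty$. The same is true for $dY_t={\bf x}_t'\theta^*dt+dW_t$ with $G=T^{-1}\int_0^T{\bf x}_t{\bf x}_t'dt$, where $\sfp$ may exceed every power of $T$.
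\end{example}

\begin{remark}
Consider Theorem \ref{thm:main} with $\sfp,\theta^*$ fixed and $\tilde u=O_p(1)$. Outside $\cE_T$, the first order condition is
\[
2\hG_\jaa(\htheta_\ja-\btheta)=-q\bigl[\kappa_T^j|\htheta_j|^{q-1}\sgn\htheta_j\bigr]_{j\in\ja}.
\]
So $|\htheta_\ja-\btheta|$ has exact order $\alpha_T$ in probability, and $r_T^{-1}$-consistency of $\htheta$ requires $\alpha_T=O(r_T)$. For $r_T=T^{-1/2}$, the largest order of $-\log P[\cE_T]$ compatible with $\sqrt T$-consistency is therefore $T^{1-1/\nu}$. For the adaptive LASSO with $\gamma=1$, it is $\sqrt T$.
\end{remark}

The restriction $\gamma\ge0$ is needed.

\begin{proposition}[Negative $\gamma$]\label{prop:neg}
Let $q-1<\gamma<0$ and $\alpha_T=r_T$. Suppose that $\sfp$, $\theta^*$ and $\hG=G$ are fixed, that $S$ is not diagonal, and that $\tilde u\sim N(0,I_\sfp)$. Then, for some $c>0$ and all large $T$,
\[
P[\htheta_\jb\ne0]\ge c\,r_T^{(\nu-1)/|\gamma|}.
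\]
\end{proposition}

This example meets the hypotheses of Theorem 4 of \cite{SY}. The proof given there uses $E[|\tilde u_j|^{4\gamma M}]$ for large $M$, which is infinite here.

\section{P-O estimator}
In this section $\sfp$, $\theta^*$ and $\Sigma$ are fixed. Let $\hat{\mathcal J}^0$ be the set of zero components of $\htheta$ computed with $\hG=I_\sfp$. The objective function is then separable, and (\ref{rho}) in dimension one gives
\begin{equation}\label{thr}
\{j;|\ttheta_j|<c_q^{-1/\nu}\tau_T\}\subset\hat{\mathcal J}^0\subset\{j;|\ttheta_j|\le c_q^{-1/\nu}\tau_T\}.
\end{equation}
Let $\Theta$ be a bounded set containing $0$ and $\theta^*$. The P-O (penalized method to ordinary method) estimator $\check\theta$ of \cite{SY} minimizes a loss function over $\{\theta\in\Theta;\theta_j=0,\ j\in\hat{\mathcal J}^0\}$. Let $\theta^o$ be the oracle estimator, obtained by the same rule with $\jb$ in place of $\hat{\mathcal J}^0$.

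\begin{theorem}\label{thm:po}
Suppose that $\tau_T\to0$, $\ell_T\to\infty$ and Assumption \ref{ass:md} holds. Then
\[
\ell_T^{-2}\log P[\hat{\mathcal J}^0\ne\jb]\to-\frac{c_q^{-2/\nu}}{2\max_{j\in\jb}\Sigma_{jj}}.
\]
If moreover $\ell_T^2/|\log r_T|\to\infty$, then $E[|r_T^{-1}(\check\theta-\theta^o)|^m]\to0$ for all $m\ge1$.
\end{theorem}

Since $\tau_T$ may tend to zero slowly, the P-O estimator is not subject to the barrier $T^{1-1/\nu}$ of Section 3.

\begin{remark}
Formula (\ref{thr}) holds in any dimension, and it shows that $\log\sfp=o(\ell_T^2)$ is sharp in Theorem \ref{thm:main}. Let $\hG=I_\sfp$, $\tilde u\sim N(0,I_\sfp)$ and $\sfp^0=1$. Then $P[\htheta_\jb=0]=\{1-2\Phi(-c_q^{-1/\nu}\ell_T)\}^{\sfp-1}$, where $\Phi$ is the standard normal distribution function. If $\log\sfp\sim c\,\ell_T^2$ with $c>0$, the exponent drops from $\cI_T$ to $\max(\cI_T-c,0)$.
\end{remark}

\section{Proofs}
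The letter $C$ denotes constants independent of $T$. Since $y_1+y_2\ge y_1^{(1-q)/(2-q)}y_2^{1/(2-q)}$ for $y_1,y_2\ge0$, we have
\begin{equation}\label{l1}
\mu|t|^2+b\sum_j|t_j|^q\ge(\mu^{1-q}b)^{1/(2-q)}|t|_1\qquad(\mu,b>0).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:crit}}
Write $\theta_\jb=t$ and $\theta_\ja=\btheta-\hB t+d$. Then
\[
\hG[(\theta-\ttheta)\ot]=\hG_\jaa[d\ot]+\hS[(t-\ttheta_\jb)\ot].
\]
Let $\pi(y)=\sum_{j\in\ja}\kappa_T^j|y_j|^q$, and put
\[
f(d,h)=\hG_\jaa[d\ot]+\pi(\btheta+h+d),\qquad F(h)=\min_df(d,h).
\]
The profiled objective function $\mathcal Q(t)=\min\{Q_T(\theta);\theta_\jb=t\}$ satisfies
\[
\mathcal Q(t)-\mathcal Q(0)=D_T(t)-2t'\hS\ttheta_\jb+F(-\hB t)-F(0).
\]

We claim that $|F(h)-F(0)|\le2\eta|h|$ for all $h$. From $|s^q-1|\le|s-1|$ for $s\ge0$, we get
\begin{equation}\label{lip}
\bigl||y|^q-|y_0|^q\bigr|\le|y_0|^{q-1}|y-y_0|\qquad(y\in\bbR,\ y_0\ne0).
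\end{equation}
Suppose first that $|d|>\eta/\mu$. Applying (\ref{lip}) at $y_0=\btheta_j$ gives
\begin{equation}\label{far}
f(d,h)\ge\mu|d|^2+\pi(\btheta)-\eta|d|-\eta|h|>f(0,0)-\eta|h|.
\end{equation}
Suppose next that $|d|\le\eta/\mu$. Then $|d_j|\le|\btheta_j|/2$ on $A_T$, and applying (\ref{lip}) at $y_0=\btheta_j+d_j$ gives
\begin{equation}\label{near}
|f(d,h)-f(d,0)|\le2\eta|h|.
\end{equation}
These two inequalities show that $F(h)\ge F(0)-2\eta|h|$. By (\ref{far}) with $h=0$, every minimizer of $f(\cdot,0)$ has $|d|\le\eta/\mu$. So (\ref{near}) also gives $F(h)\le F(0)+2\eta|h|$, and the claim follows.

By the claim and (\ref{l1}), whenever $D_T(t)<\infty$,
\begin{equation}\label{prof}
\bigl|\mathcal Q(t)-\mathcal Q(0)-D_T(t)+2t'\hS\ttheta_\jb\bigr|\le2\eta\|\hB\||t|\le\varepsilon_TD_T(t).
\end{equation}
If $\rho_T<1-\varepsilon_T$, then $\mathcal Q(t)>\mathcal Q(0)$ for all $t\ne0$. Hence $\htheta_\jb=0$, and $\htheta_\ja-\btheta$ minimizes $f(\cdot,0)$. Thus $|\htheta_\ja-\btheta|\le\eta/\mu\le\min_j|\btheta_j|/2$, which proves (a). If $\rho_T>1+\varepsilon_T$, then $\mathcal Q(t)<\mathcal Q(0)$ for some $t$, which proves (b). \qed

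\subsection*{Proof of Theorem \ref{thm:poly}}
We may assume $\delta:=\tau_T+\ell_T^{-1}\le1$, so that $r_T\le\tau_T$. Let $K=1+\|\hG\|+\|\hG^{-1}\|+|\tilde u|$. Then $|\ttheta-\theta^*|\le Kr_T$ and $|\btheta-\theta^*_\ja|\le2K^3r_T$.

Suppose that $4K^3\delta\le\theta_{\min}$. Then $\btheta$ has the correct signs, and $|\ttheta_j|,|\btheta_j|\ge\theta_{\min}/2$ for $j\in\ja$. Hence $\eta\le C\tau_T^\nu$. Also $b_T\ge K^{-\gamma}\tau_T^{2-q}$. By (\ref{l1}),
\[
\rho_T\le\frac{2|\hS\ttheta_\jb|_\infty}{(\mu^{1-q}b_T)^{1/(2-q)}}\le CK^C\ell_T^{-1},\qquad
\varepsilon_T+\frac\eta\mu\le CK^C\tau_T^{\nu-1}.
\]
Theorem \ref{thm:crit} therefore gives $\cE_T\subset\{CK^C\delta^{\min(1,\nu-1)}\ge1\}$ for a large $C$. All moments of $K$ are bounded, so Markov's inequality completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
The eigenvalues of $S$ and $V$ lie in $[C_0^{-1},C_0]$. Equip $\bbR^\jb$ with the inner product $\langle x,y\rangle=x'V^{-1}y$ and its norm $|\cdot|_V$. For $E\subset\jb$, let $\Pi_E$ be the orthogonal projection, for this inner product, onto the span of $\{Ve_j,VSe_j;j\in E\}$. Here $e_j$ is the $j$-th coordinate vector. For $j\in E$ we have $(\Pi_Ex)_j=x_j$ and $(S\Pi_Ex)_j=(Sx)_j$. Therefore
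\begin{equation}\label{proj}
\rho_S(\Pi_Ex;t)=\rho_S(x;t)\quad\text{if $t$ is supported in $E$.}
\end{equation}
Put $|x|_{(m)}=\max_{\#E\le m}|\Pi_Ex|_V$ and $z=Z_\jb$. If $|w|_V=1$, then $\langle w,z\rangle=v'Z$ for a vector $v$ with $\Sigma[v\ot]=1$.

\begin{lemma}\label{lem:net}
Under Assumptions \ref{ass:dim}(i) and \ref{ass:md}(i), for each fixed $m$ and $a>0$,
\[
\limsup_{T\to\infty}\ell_T^{-2}\log P[|z|_{(m)}>a]\le-a^2/2.
\]
\end{lemma}
\begin{proof}
Let $0<\delta<1$. The unit sphere of the range of $\Pi_E$ has a $\delta$-net with at most $(3/\delta)^{2m}$ points. If $|\Pi_Ez|_V>a$, then $\langle w,z\rangle>(1-\delta)a$ for some $w$ in the net. There are at most $(\sfp+1)^m=e^{o(\ell_T^2)}$ sets $E$. Take a union bound and let $\delta\downarrow0$.
\end{proof}

The next lemma removes the dependence on the dimension.

\begin{lemma}\label{lem:sparse}
Let $K>0$ and $0<\delta<1/4$. There are $m\in\mathbb N$ and $\beta\in(0,1)$, depending only on $K,\delta,C_0,q,\gamma$, with the following property. Suppose that $|x|_{(m)}\le K$ and $\rho_S(x)>c$ for some $c\in[1/2,2]$. Then $\rho_S(x;t)>c-\delta$ for some $t$ that has at most $m$ nonzero components, all with moduli in $[\beta,1/\beta]$.
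\end{lemma}
\begin{proof}
Let $y=Sx$ and $K_1=C_0^{3/2}K$. The subvectors $x_E$ and $y_E$ have norm at most $K_1$ whenever $\#E\le m$. In particular, $|x|_\infty,|y|_\infty\le K_1$. By (\ref{l1}), $D=D_S(x;t)$ satisfies
\begin{equation}\label{three}
D\ge C_0^{-1}|t|^2,\qquad D\ge K_1^{-\gamma}\sum_j|t_j|^q,\qquad D\ge c_1|t|_1,
\end{equation}
where $c_1>0$ denotes, in this proof only, the constant $(C_0^{q-1}K_1^{-\gamma})^{1/(2-q)}$.

If $q=1$, then (\ref{rho}) gives $\rho_S(x)=2\max_j|x_j|^\gamma|y_j|$. For a maximizing $j$ and $t=\beta\sgn(y_j)e_j$, we have $\rho_S(x;t)>c/(1+\beta C_0K_1^\gamma)$. So $m=1$ and a small $\beta$ suffice.

Let $q<1$, and take $t$ with $\rho_S(x;t)>c$. Then $D\le4t'y$. Fix an integer $k$ with $8K_1k^{-1/2}\le c_1$, and require $m\ge k$. The $k$ components of $y$ with the largest moduli form a vector of norm at most $K_1$. The remaining components, if any, have moduli at most $K_1k^{-1/2}$. Hence
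\[
D\le4K_1|t|+4K_1k^{-1/2}|t|_1\le4K_1\sqrt{C_0D}+D/2,
\]
and so $D\le D_+:=64C_0K_1^2$. On the other hand, $K_1^{-\gamma}|t|_1^q\le D\le4K_1|t|_1$. Since $q<1$, this gives
\[
D\ge c_1|t|_1\ge D_-:=c_1(4K_1^{1+\gamma})^{-1/(1-q)}.
\]

Let $t^\beta$ be obtained from $t$ by replacing the components of modulus less than $\beta$ by zero. By (\ref{three}), $t^\beta$ has at most $K_1^\gamma D_+\beta^{-q}$ nonzero components, and
\[
|t-t^\beta|_1\le K_1^\gamma D_+\beta^{1-q},\qquad |t^\beta|\le|t|\le\sqrt{C_0D_+}.
\]
Passing from $t$ to $t^\beta$ thus lowers $2t'y$ by at most $C\beta^{1-q}$ and raises $D$ by at most $C\beta^{1-q}$. For small $\beta$,
\[
\rho_S(x;t^\beta)\ge\frac{cD-C\beta^{1-q}}{D+C\beta^{1-q}}\ge c-\frac{3C\beta^{1-q}}{D_-}>c-\delta,
\]
and also $\sqrt{C_0D_+}\le1/\beta$. Neither $k$ nor $\beta$ depends on $m$, so we may take any $m\ge\max(k,K_1^\gamma D_+\beta^{-q})$.
\end{proof}

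We now prove the theorem. By (\ref{l1}), $\rho_S(x)\le C|x|^{\nu/(2-q)}$. By (\ref{rho}), $\rho_S(e_j)^{2-q}\ge c_q/C_0$. Together with homogeneity, these show that $\cI_T$ is bounded away from $0$ and $\infty$. It is thus enough to argue along a sequence on which $\sqrt{2\cI_T}\to a_0\in(0,\infty)$.

\medskip\noindent\emph{Step 1: reduction to $\rho_S(z)$.}
Each component of $Z$, $Z_\ja+Bz$ and $Sz$ has the form $v'Z$ with $\Sigma[v\ot]\le C$. By the assumptions and a union bound, there are a constant $K_2$ and numbers $\delta_T\to0$ such that the event
\[
\Omega_T=\bigl\{|Z|_\infty+|Z_\ja+Bz|_\infty+|Sz|_\infty\le K_2,\ \ (1+|Z|)\|\hG-G\|\le\delta_T\bigr\}
\]
satisfies $P[\Omega_T^c]\le\exp(-2a_0^2\ell_T^2)$ for large $T$.

The following estimates are uniform on $\Omega_T$, for large $T$. We have $\mu\ge1/(2C_0)$ and $\|\hB-B\|+\|\hS-S\|\le C\|\hG-G\|$. Hence $|\ttheta-\theta^*|_\infty$ and $|\btheta-\theta^*_\ja|_\infty$ are $O(\tau_T)=o(\theta_{\min})$. Consequently
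\[
\eta\le\sqrt{\sfp^0}\,\tau_T^\nu(\theta_{\min}/2)^{1-\nu}=o(\tau_T),\qquad b_T\ge K_2^{-\gamma}\tau_T^{2-q}.
\]
Thus $A_T$ occurs and $\varepsilon_T=o(1)$.

By (\ref{l1}), $|t|_1\le CD_S(z;t)$. It follows that $|\rho_S(z;t)|\le C$ and $|t'(\hS-S)z|\le C\delta_TD_S(z;t)$. Also $D_{\hS}(z;t)=(1+O(\delta_T))D_S(z;t)$. Therefore $\rho_T=\rho_{\hS}(z)=\rho_S(z)+o(1)$. By Theorem \ref{thm:crit}, for each $\delta>0$ and large $T$, we have on $\Omega_T$
\begin{equation}\label{sand}
\{\rho_S(z)>1+\delta\}\subset\{\htheta_\jb\ne0\}\subset\cE_T\subset\{\rho_S(z)>1-\delta\}.
\end{equation}

\noindent\emph{Step 2: upper bound.}
Let $0<\delta<1/4$, and take $m$ from Lemma \ref{lem:sparse} with $K=2a_0$. Suppose that $\rho_S(z)>1-\delta$ and $|z|_{(m)}\le K$. By the lemma and (\ref{proj}), $\rho_S(\Pi_Ez)>1-2\delta$ for some $E$ with $\#E\le m$. The degree of homogeneity of $\rho_S$ is at least one, so $|\Pi_Ez|_V\ge(1-2\delta)\sqrt{2\cI_T}$. Hence, for large $T$,
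\[
\{\rho_S(z)>1-\delta\}\subset\{|z|_{(m)}>(1-3\delta)a_0\}.
\]
Lemma \ref{lem:net} and (\ref{sand}) give the upper bound as $\delta\downarrow0$.

\medskip\noindent\emph{Step 3: lower bound.}
Fix $a\in(a_0,2a_0)$. By homogeneity, there is $\delta\in(0,1/4)$ such that, for large $T$, some deterministic $x=x_T$ has $|x|_V\le a$ and $\rho_S(x)>1+3\delta$. Lemma \ref{lem:sparse} gives a vector $t$, with support $E$, such that $\rho_S(x;t)>1+2\delta$. This inequality persists if $x$ is replaced by $\Pi_Ex$, and also if $x$ is multiplied by a factor larger than one. So we may assume $x=\Pi_Ex$ and $|x|_V=a$.

We have $\beta^2/C_0\le D_S(x;t)\le2t'Sx\le C$. If $\gamma>0$, this implies $|x_j|^\gamma\ge\beta^q/C$ for $j\in E$. Hence $\rho_S(\cdot\,;t)$ is Lipschitz on a ball around $x$, with a radius and a constant independent of $T$. So there is $\delta_1>0$, independent of $T$, such that $\rho_S(y;t)>1+\delta$ whenever $|y-x|_V\le\delta_1$.

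Let $a_1=(a^2+\delta_1^2)^{1/2}$. If $\langle x/a,z\rangle>a$ and $|\Pi_Ez|_V\le a_1$, then
\[
|\Pi_Ez-x|_V^2\le a_1^2-2a^2+a^2=\delta_1^2,
\]
and $\rho_S(z)>1+\delta$ by (\ref{proj}). By (\ref{sand}), Assumption \ref{ass:md}(ii) and Lemma \ref{lem:net},
\begin{align*}
P[\htheta_\jb\ne0]&\ge P[\langle x/a,z\rangle>a]-P[|z|_{(m)}>a_1]-P[\Omega_T^c]\\
&\ge\exp\{-(a^2/2+o(1))\ell_T^2\}.
\end{align*}
Letting $a\downarrow a_0$ completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:const}}
(a) The numerator and the denominator of $\rho_S(x;t)$ are sums over $j$, so it suffices to consider multiples of $e_j$. Then $\rho_S(x)^{2-q}=\max_jc_qS_{jj}|x_j|^\nu$. The minimum of $|x|_V^2$ for a given $x_j$ is $x_j^2/V_{jj}$.

(b) Here $\rho_S(x)=2\max_j|\langle Ve_j,x\rangle\langle VSe_j,x\rangle|$. Use the identity
\[
\max_{|x|_V=1}2|\langle f,x\rangle\langle g,x\rangle|=|f|_V|g|_V+|\langle f,g\rangle|.
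\]

(c) Here $S=V^{-1}$, so $\max_{|x|_V=1}t'Sx=S[t\ot]^{1/2}$. Moreover $S[t\ot]^{q/2}\le\sum_jS_{jj}^{q/2}|t_j|^q$, with equality at $t=e_j$. By (\ref{rho}), $\sup_{|x|_V=1}\rho_S(x)^{2-q}=c_q\max_jS_{jj}^{q/2}$. \qed

\subsection*{Proof of Proposition \ref{prop:neg}}
Choose $j\ne k$ with $S_{jk}\ne0$, and consider the event
\[
\bigl\{|\tilde u_j|\le r_T^{(\nu-1)/|\gamma|},\ \ (S\tilde u_\jb)_j\ge K,\ \ |\tilde u|\le K_1\bigr\}.
\]
For any $K$, its probability is at least $c\,r_T^{(\nu-1)/|\gamma|}$ for large $T$, provided that $K_1$ is large. On this event $\kappa_T^j\le r_T^{2-q}$. For large $T$, $A_T$ also occurs almost surely on it, and $\eta\le Cr_T$ with $C$ independent of $K$ and $K_1$. The first inequality in (\ref{prof}) gives
\[
\mathcal Q(r_Te_j)-\mathcal Q(0)\le r_T^2\bigl(S_{jj}+1-2K+2C\|B\|\bigr).
\]
This is negative for large $K$, and then $\htheta_\jb\ne0$. \qed

\subsection*{Proof of Theorem \ref{thm:po}}
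We have $\{\htheta_\jb\ne0\}\subset\{\hat{\mathcal J}^0\ne\jb\}\subset\cE_T$. The first claim follows from Theorem \ref{thm:main} and Proposition \ref{prop:const}(a). The second follows from $|\check\theta-\theta^o|\le{\rm diam}(\Theta)1_{\{\hat{\mathcal J}^0\ne\jb\}}$. \qed

\section{Point processes}
We consider the Cox type model of Section 6.2 of \cite{SY}. Let $N=(N^k)_{k=1}^{\sf d}$ be a counting process without common jumps, with intensities
\[
\lambda^k(t,\theta)=\exp(\theta'X_t^k),\qquad X_t^k=e_k\otimes X_t\in\bbR^\sfp.
\]
Here $X$ is a left-continuous adapted covariate process, and $\sfp$ is fixed. The parameter space $\Theta$ is bounded, open and convex, and $\theta^*\in\Theta$ is fixed. The initial estimator $\ttheta$ maximizes
\[
\bbH_T(\theta)=\sum_k\Bigl\{\int_0^T\theta'X_t^k\,dN_t^k-\int_0^T\lambda^k(t,\theta)\,dt\Bigr\}
\]
over $\bar\Theta$, and $r_T=T^{-1/2}$. The following conditions are contained in Assumptions 10--12 of \cite{SY}.

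\begin{assumption}\label{ass:cox}
$X$ is stationary, its strong mixing coefficients decay exponentially, and $E[e^{u|X_0|}]<\infty$ for all $u$. The matrix $\Gamma=\sum_kE[(X_0^k)\ot\lambda^k(0,\theta^*)]$ is positive definite.
\end{assumption}

We call $X$ \emph{exogenous} if, given its whole path, the $N^k$ are independent Poisson processes with the above intensities. Let $R_T=|\log(\tau_T\log T)|^{1/2}$ and
\[
\Gamma_T(\theta)=\frac1T\sum_k\int_0^T(X_t^k)\ot\lambda^k(t,\theta)1_{\{|X_t|\le R_T\}}\,dt.
\]

\begin{theorem}\label{thm:cox}
Suppose that Assumption \ref{ass:cox} holds, $T\tau_T^2\to\infty$ and $\tau_T\log T\to0$. Take either $\hG=G=I_\sfp$, or $\hG=\Gamma_T(\ttheta)+T^{-1}I_\sfp$ and $G=\Gamma$. Let $\cI$ be the constant of Theorem \ref{thm:main} for $\Sigma=\Gamma^{-1}$. Then
\[
P[\cE_T]\le\exp\{-(\cI+o(1))T\alpha_T^{2/\nu}\},
\]
with equality if $X$ is exogenous.
\end{theorem}

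If $X$ is bounded, the second choice of $\hG$ is eventually the Hessian used in \cite{SY}. For unbounded $X$ we make no claim about the untruncated Hessian.

The intensities need not have exponential moments. We therefore check Assumption \ref{ass:md} through the likelihood ratio field, in the manner of Ibragimov and Has'minskii \cite{IH} and Yoshida \cite{Yo}. We use the following inequality of Merlev\`ede, Peligrad and Rio (\cite{MPR}, Theorem 1). Let $\xi_i$ be centered with $|\xi_i|\le M$, and with strong mixing coefficient at most $e^{-2ck}$ at lag $k$. Then there is $c'>0$, depending only on $c$, such that for $n\ge4$ and $x\ge0$,
\begin{equation}\label{mpr}
P\Bigl[\Bigl|\sum_{i=1}^n\xi_i\Bigr|\ge x\Bigr]\le2\exp\Bigl(-\frac{c'x^2}{nM^2+Mx\log n\log\log n}\Bigr).
\end{equation}

The integrand of $\Gamma_T(\theta^*)$ is bounded by $M_T=Ce^{CR_T}$, and $M_T\tau_T\log T\to0$. Divide $[0,T]$ into $\lfloor T\rfloor$ equal intervals. By (\ref{mpr}), an entry of $\Gamma_T(\theta^*)$ differs from its mean by more than $\delta$ with probability at most $2\exp\{-c_\delta T/(M_T\log T)^2\}$. Since $R_T\to\infty$ and $\ell_T^2=T\tau_T^2$,
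\begin{equation}\label{gam}
\|\Gamma_T(\theta^*)-\Gamma\|\ \text{ is negligible.}
\end{equation}
We also use the function
\[
\psi(y)=ye^y-e^y+1=y^2\int_0^1se^{sy}\,ds\ge\tfrac12y^2e^{-|y|}.
\]

\begin{lemma}\label{lem:cox}
Under the conditions of Theorem \ref{thm:cox}, let the intensities of $N$ be $\lambda^k(t,\theta_T)$ for a deterministic $\theta_T=\theta^*+O(\tau_T)$, the law of $X$ being unchanged. Then, for $a>0$,
\[
\limsup_{T\to\infty}\ell_T^{-2}\log P\bigl[\Gamma[(\ttheta-\theta_T)\ot]>a^2\tau_T^2\bigr]\le-a^2/2.
\]
\end{lemma}
\begin{proof}
Let $\bbZ_T(w)=\exp\{\bbH_T(\theta_T+\tau_Tw)-\bbH_T(\theta_T)\}$. It is the terminal value of a nonnegative local martingale starting at one, so $E[\bbZ_T(w)]\le1$. A direct calculation gives
\[
\log\bbZ_T(w)=\tau_Tw'\partial_\theta\bbH_T(\theta_T+\tau_Tw)+\sum_k\int_0^T\psi(\tau_Tw'X_t^k)\lambda^k(t,\theta_T)\,dt.
\]
On the event in the statement, the segment from $0$ to $(\ttheta-\theta_T)/\tau_T$ meets $U=\{w;\Gamma[w\ot]=a^2\}$. At the meeting point, the first term above is nonnegative because $\bbH_T$ is concave. The second term is at least $\frac12\ell_T^2e^{-CR_T\tau_T}\Gamma_T(\theta^*)[w\ot]$, and $R_T\tau_T\to0$. Fix $\delta>0$. By (\ref{gam}), it suffices to bound the probability of
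\begin{equation}\label{sup}
\sup_{w\in U}\log\bbZ_T(w)\ge(a^2/2-\delta)\ell_T^2.
\end{equation}

On the convex hull of $U$, the gradient of $\log\bbZ_T$ is bounded by $\ell_T^2\Lambda_T$ for large $T$, where
\[
\Lambda_T=T^{-1/2}\Bigl|\sum_k\int_0^TX_t^k\bigl(dN_t^k-\lambda^k(t,\theta_T)dt\bigr)\Bigr|+\frac CT\int_0^Te^{C|X_t|}\,dt.
\]
By the Burkholder--Rosenthal inequality and stationarity, $\Lambda_T$ is bounded in every $L^m$. Hence $P[\Lambda_T>e^{\delta\ell_T^2}]\le C_me^{-m\delta\ell_T^2}$ for every $m$.

Take a net of $U$ with mesh $\delta e^{-\delta\ell_T^2}$ and at most $C_\delta e^{\sfp\delta\ell_T^2}$ points. If (\ref{sup}) holds and $\Lambda_T\le e^{\delta\ell_T^2}$, then $\log\bbZ_T(w)\ge(a^2/2-2\delta)\ell_T^2$ at some point of the net. By Markov's inequality, this has probability at most $C_\delta\exp\{-(a^2/2-(\sfp+2)\delta)\ell_T^2\}$. Let $m\to\infty$ and then $\delta\downarrow0$.
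\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cox}]
Lemma \ref{lem:cox} with $\theta_T=\theta^*$ and the Cauchy--Schwarz inequality give Assumption \ref{ass:md}(i). In the order of symmetric matrices, $\Gamma_T(\ttheta)$ lies between $e^{\mp R_T\tau_T|Z|}\Gamma_T(\theta^*)$. So Lemma \ref{lem:cox} with large $a$, together with (\ref{gam}), gives Assumption \ref{ass:dim}(ii). The upper bound now follows from Theorem \ref{thm:main}.

Let $X$ be exogenous, let $\Gamma^{-1}[v_T\ot]=1$, and let $a_1>a>0$. Put $\theta_T=\theta^*+a_1\tau_T\Gamma^{-1}v_T$, and let $P_1$ be the law of the data under $\theta_T$. The relative entropy of $P_1$ with respect to $P$ is
\[
H=T\sum_kE\bigl[\psi((\theta_T-\theta^*)'X_0^k)\lambda^k(0,\theta^*)\bigr]=(a_1^2/2+o(1))\ell_T^2.
\]
For any event $A$ determined by the data, the data processing inequality gives
\begin{equation}\label{ent}
-P_1[A]\log P[A]\le H+\log2.
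\end{equation}
For $A=\{v_T'Z>a\}$, Lemma \ref{lem:cox} shows that $P_1[A]\to1$. Letting $a_1\downarrow a$, we obtain Assumption \ref{ass:md}(ii).
\end{proof}

\begin{remark}
The tuning $q=0.3$, $\gamma=1$, $\alpha_T=T^{-0.6}$ used in \cite{SY} gives $T\alpha_T^{2/\nu}=T^{5/9}$. With $\tau_T=(\log T)^{-2}$, the selection error of the P-O estimator is at most $\exp\{-(\cI+o(1))T/(\log T)^4\}$. For exogenous $X$, this is optimal up to the logarithmic factor among all rules that select consistently at every $\theta\in\Theta$. The argument is the classical one of Stein and Bahadur. Apply (\ref{ent}) to the error event with $\theta_T=\theta^*+\delta e_j$, $j\in\jb$. Then $P_1[A]\to1$ and $H\le C\delta^2T$. Since $\delta$ is arbitrary, $-\log P[A]=o(T)$.
\end{remark}

\section{Diffusion type processes}
We finally consider a non-ergodic model, in which Assumption \ref{ass:md}(i) fails:
\[
Y_t=\int_0^t\exp(\theta'X_s)\,dW_s,\qquad dX_t=-{\sf a}X_t\,dt+\sigma\,d\tilde W_t,\qquad X_0=0,\qquad t\in[0,1].
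\]
Here ${\sf a}\ge0$, $\sigma>0$, and $W,\tilde W$ are independent standard Wiener processes of dimensions $1$ and $\sfp$. This is the model of Section 8.2 of \cite{SY}, without the cap on the volatility. The dimension is fixed, and $\theta^*$ is a fixed point of a bounded open set $\Theta$. We observe $(X_{i/n},Y_{i/n})_{i=0}^n$, use $n$ as the index, and take $r_n=n^{-1/2}$. With $x_i=X_{(i-1)/n}$, the initial estimator $\ttheta$ maximizes over $\bar\Theta$ the concave function
\[
\bbH_n(\theta)=-\sum_{i=1}^n\Bigl\{\theta'x_i+\frac n2e^{-2\theta'x_i}(Y_{i/n}-Y_{(i-1)/n})^2\Bigr\}.
\]

\begin{theorem}\label{thm:vol}
If $\tau_n\to0$ and $\ell_n=\sqrt n\,\tau_n\to\infty$, then the model selected for the P-O estimator satisfies
\[
\ell_n^{-1}\log P[\hat{\mathcal J}^0\ne\jb]\to-\frac{\sigma}{\sqrt2}\,c_q^{-1/\nu}.
\]
\end{theorem}

The slower rate comes from paths on which one covariate carries little information. Let $M_n=n^{-1}\sum_ix_i\ot$ and $m_j=1/(M_n^{-1})_{jj}$ for $n>\sfp$. The next lemma is a discrete counterpart of the Cameron--Martin formula $E[\exp(-z^2\int_0^1W_t^2dt)]=(\cosh\sqrt2z)^{-1/2}$.

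\begin{lemma}\label{lem:lap}
If $z=z_n\to\infty$ and $z=o(n)$, then $\log E[e^{-z^2m_j}]\sim-\sigma z/\sqrt2$.
\end{lemma}
\begin{proof}
Let ${\sf K}$ be the covariance matrix of $n^{-1/2}(X^j_{i/n})_{i=1}^{n-1}$, so that $\|{\sf K}\|\le\sigma^2$. Put $d=\det(I+2z^2{\sf K})$. The variable $m_j$ is the squared distance of this Gaussian vector from the span of the corresponding vectors of the other $\sfp-1$ covariates, which are independent of it. Conditioning on them and using Cauchy's interlacing theorem, we get
\[
d^{-1/2}\le E[e^{-z^2m_j}]\le(1+2z^2\sigma^2)^{(\sfp-1)/2}d^{-1/2}.
\]

Let $\phi=e^{-{\sf a}/n}$, $v={\rm Var}[X^j_{1/n}]\sim\sigma^2/n$ and $\omega=2z^2v/n$. The matrix $(v/n){\sf K}^{-1}$ is tridiagonal with determinant one. Its off-diagonal entries are $-\phi$, and its diagonal is $(1+\phi^2,\dots,1+\phi^2,1)$. Hence $d=d_{n-1}$, where
\[
d_0=1,\qquad d_1=1+\omega,\qquad d_k=(1+\phi^2+\omega)d_{k-1}-\phi^2d_{k-2}.
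\]
The solution is $d_k=\phi^k(\cosh k\vartheta+b\sinh k\vartheta)$, where $\vartheta>0$ and $b$ are given by
\[
2\phi\cosh\vartheta=1+\phi^2+\omega,\qquad 2\phi b\sinh\vartheta=1-\phi^2+\omega.
\]
Thus $\vartheta\sim\sqrt2\sigma z/n$ and $b=O(z^{-1}+z/n)$. It follows that $\log d\sim\sqrt2\sigma z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
Write $\ell=\ell_n$. We show that, for every $j$ and $a>0$,
\begin{equation}\label{tail}
\ell^{-1}\log P[|\ttheta_j-\theta_j^*|>a\tau_n]\to-\sigma a/\sqrt2.
\end{equation}
The theorem then follows from (\ref{thr}): use $a$ close to $c_q^{-1/\nu}$ for $j\in\jb$, and an arbitrarily large $a$ for $j\in\ja$.

\medskip\noindent\emph{Step 1: good paths.}
Let $o_i$ be the oscillation of $X$ on $[(i-1)/n,i/n]$. Put $F_1=\sup_{|t-s|\le1/\ell}|X_t-X_s|$, $F_2=(\sum_io_i^2)^{1/2}$ and
\[
\cG_K=\{\min_jm_j\ge(K\ell)^{-1},\ F_1\le K,\ F_2\le K\}.
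\]
Markov's inequality and Lemma \ref{lem:lap} with $z=\sqrt K\ell$ give
\[
P[m_j<(K\ell)^{-1}]\le\exp\{(1-\sigma\sqrt{K/2}+o(1))\ell\}.
\]
Both $F_1$ and $F_2$ are seminorms of $X$ with bounded means. Every $f$ in the unit ball of the Cameron--Martin space of $X$ has $\int_0^1|\dot f|^2dt\le C$. On that ball, $F_1^2\le C/\ell$ and $F_2^2\le C/n\le C/\ell$. Gaussian concentration therefore gives $P[F_i>E[F_i]+y]\le e^{-\ell y^2/(2C)}$. Consequently
\begin{equation}\label{good}
\lim_{K\to\infty}\limsup_{n\to\infty}\ell^{-1}\log P[\cG_K^c]=-\infty.
\end{equation}

Let $v$ be a unit vector. On $\cG_K$ we have ${\rm Tr}\,M_n^{-1}\le\sfp K\ell$, so $M_n[v\ot]\ge(\sfp K\ell)^{-1}$. For each $i$, at least $n/(2\ell)$ indices $k$ satisfy $|x_i-x_k|\le K$. Averaging over them gives
\[
(v'x_i)^2\le2K^2+4\ell M_n[v\ot]\le C_K\ell M_n[v\ot].
\]
Define
\[
g_i=(2nM_n)^{-1/2}x_i,\qquad V_i=n\int_{(i-1)/n}^{i/n}\exp\{2(\theta^*)'(X_t-x_i)\}\,dt.
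\]
On $\cG_K$ we have $|V_i-1|\le C_Ko_i$, and hence
\begin{equation}\label{lev}
\sum_ig_i\ot=\tfrac12I_\sfp,\qquad \ell\max_i|g_i|^2\le C_K\tau_n^2\to0,\qquad \sum_i(V_i-1)^2\le C_K.
\end{equation}

\noindent\emph{Step 2: conditional deviations.}
Take any sequence of paths in $\cG_K$, and condition on them. Then
\[
ne^{-2(\theta^*)'x_i}(Y_{i/n}-Y_{(i-1)/n})^2=V_i\xi_i^2
\]
with independent standard normal variables $\xi_i$. Write $\theta=\theta^*+\sqrt\ell(2nM_n)^{-1/2}w$, and let $\tilde w$ correspond to $\ttheta$. By (\ref{lev}) and Taylor's formula, uniformly for bounded $w$,
\[
\ell^{-1}\{\bbH_n(\theta)-\bbH_n(\theta^*)\}=w'\Delta-\tfrac12(1+o(1))J[w\ot],
\]
where $\Delta=\ell^{-1/2}\sum_i(V_i\xi_i^2-1)g_i$ and $J=2\sum_iV_i\xi_i^2g_i\ot$.

Fix $u\in\bbR^\sfp$ and put $y_i=\sqrt\ell\,u'g_i$. By (\ref{lev}), we have $\max_i|y_i|\to0$, $\sum_i(V_i-1)y_i=O(\sqrt\ell)$ and $\sum_iV_i^ky_i^2=\ell|u|^2/2+o(\ell)$ for $k=1,2$. Therefore, for every $s\in\bbR$,
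\begin{align*}
\ell^{-1}\log E[e^{\ell u'\Delta}\mid X]&=-\ell^{-1}\sum_i\bigl\{\tfrac12\log(1-2V_iy_i)+y_i\bigr\}\to|u|^2/2,\\
\ell^{-1}\log E[e^{\ell sJ[u\ot]}\mid X]&=-(2\ell)^{-1}\sum_i\log(1-4sV_iy_i^2)\to s|u|^2.
\end{align*}
By the G\"artner--Ellis theorem (\cite{DZ}, Theorem 2.3.6), $\Delta$ satisfies the large deviation principle with speed $\ell$ and rate function $|w|^2/2$. By Chernoff's bound, $\ell^{-1}\log P[\|J-I_\sfp\|>\delta\mid X]\to-\infty$ for every $\delta>0$.

Fix $A>0$ and $0<\delta<1$. Suppose that $|\Delta|\le A$, that $\|J-I_\sfp\|$ is small and that $n$ is large. Then $\bbH_n$ is larger at $w=\Delta$ than anywhere on the sphere $|w-\Delta|=\delta$. By concavity, all its maximizers over $\bbR^\sfp$ lie inside this sphere. They satisfy $|\theta-\theta^*|=O(\tau_n)$, so they belong to $\Theta$. Hence $|\tilde w-\Delta|\le\delta$. Since $A$ is arbitrary, $\tilde w$ and $\Delta$ are exponentially equivalent, and they satisfy the same large deviation principle. The sequence of paths was arbitrary, so a subsequence argument gives
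\begin{equation}\label{cond}
\ell^{-1}\log P[|u'\tilde w|>y\mid X]\to-y^2/2
\end{equation}
uniformly over paths in $\cG_K$, unit vectors $u$ and bounded $y\ge0$.

\medskip\noindent\emph{Step 3: integration.}
We have $\ttheta_j-\theta_j^*=\{\ell/(2nm_j)\}^{1/2}u'\tilde w$ for a unit vector $u$ determined by $X$. Apply (\ref{cond}) with $y^2=2a^2\ell m_j$. Uniformly on $\cG_K\cap\{\ell m_j\le K\}$,
\[
P[|\ttheta_j-\theta_j^*|>a\tau_n\mid X]=\exp\{-a^2\ell^2m_j+o(\ell)\}.
\]
On $\cG_K\cap\{\ell m_j>K\}$, both this conditional probability and $e^{-a^2\ell^2m_j}$ are at most $e^{-a^2K\ell+o(\ell)}$. By (\ref{good}), for large $K$ this event and $\cG_K^c$ contribute $O(e^{-\sigma a\ell})$ to either expectation. Lemma \ref{lem:lap} with $z=a\ell$ now gives (\ref{tail}).
\end{proof}

\end{document}
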